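# Doubly Robust Local Polynomial Quantile Regression

Claude

*Autonomous unpublished manuscript*

A conditional quantile can be estimated by local polynomial minimization of the check function, or by inverting a local polynomial estimate of the conditional distribution function. The first method needs the quantile curves to be smooth in the covariate, and the second needs the distribution function to be so. This article asks whether one must know which assumption holds. We suppose that the design density and the conditional density are locally bounded above and below, and that the quantile curves are Lipschitz at the point of interest. If either smoothness assumption, of order $s$ in $d$ dimensions, holds on a fixed band of quantile levels, then a held-out choice between the two estimators attains the minimax pointwise mean squared error $n^{-2s/(2s+d)}$, with no logarithmic loss. Either estimator alone, with a nonrandom bandwidth tending to 0, has worst-case error of order at least $n^{-2/(2+d)}$. The band is essential. For $s>1$, the full rate is attainable if and only if its width is at least of order $n^{-1/(2s+d)}$, and for $d=1$ we find the minimax rate for every width. The main tool is a Remez-type inequality for families of maps that are nearly polynomial together with their inverses.

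KEY WORDS: Check function; Conditional quantile; Distribution regression; Double-kernel estimator; Minimax rate; Oracle inequality; Remez inequality.

## 1. INTRODUCTION

Let $F(y|x)$, $f(y|x)$, and $q_p(x)$ be the conditional distribution function, density, and $p$th quantile of a response $Y$ given $X=x$. Yu and Jones (1998) developed two local linear estimators of $q_p(x)$ side by side. The check function estimator $\hat q_p$ has bias governed by $q_p''(x)$. For the double-kernel estimator $\tilde q_p$, which inverts an estimate of $F$, the corresponding quantity is $F^{20}/f$, where $F^{ab}=\partial^{a+b}F/\partial x^a\partial y^b$. When the derivatives exist,

$$-\frac{F^{20}}{f}=q_p''+\frac{2q_p'F^{11}+(q_p')^2F^{02}}{f}\qquad\text{at } y=q_p(x).$$

Yu and Jones used the same bandwidth rule for both, but either quantity can be small while the other is large. In a location model $Y=m(X)+\varepsilon$, the quantile curves are as smooth as $m$, whereas $F(y|\cdot)$ inherits any roughness of the error density. In a transformation model $\Psi(Y)=m(X)+\varepsilon$ with a smooth error law, such as the proportional hazards model, $F(y|\cdot)$ is as smooth as $m$, whereas the quantile curves inherit any roughness of $\Psi$. Can the data tell us, at a given $x$, which estimator to believe?

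Each method is well understood under its own assumption. For the check function, see Chaudhuri (1991), Fan, Hu, and Truong (1994), and Guerre and Sabbah (2012), the last of whom treated a whole interval of levels. For the distribution function, see Hall, Wolff, and Yao (1999) and Xie (2021). The two approaches have been compared, mainly in linear specifications, by Peracchi (2002) and Koenker, Leorato, and Peracchi (2013). Chernozhukov, Fernández-Val, and Melly (2013) stressed that the models are not nested and suggested choosing by empirical performance or specification testing. We know of no pointwise guarantee for such a choice.

For an integrated loss, selection by validation is routine. At a point it is not, because two models can be indistinguishable from the data and still disagree at that point. The risk over a union of classes can therefore be much larger than the risk over each (see Cai and Low 2004 for linear functionals). The pointwise selection rules of Goldenshluger and Lepski (2008) rely on linear smoothers that commute. Here, one method smooths along horizontal lines and the other along unknown curves.

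We show that a correct choice is nevertheless possible, provided that it uses the neighboring quantile curves, that is, a portion of the reference chart. Section 2 gives the selection rule, an oracle inequality, and the minimax rate over the union of the two classes, which neither estimator attains alone when $s>1$. Section 3 shows that the neighboring curves are indispensable and determines how wide a band of them is needed. All results assume Conditions 1–3 of Section 2.2. Proofs are in the Appendix.

## 2. CHOOSING BETWEEN THE TWO ESTIMATORS

### 2.1 The Method

We observe $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times\mathbb R$ and wish to estimate $\theta=q_p(0)$. Let $\mathcal X$ be a compact convex subset of the unit ball that contains 0 and has nonempty interior. The origin may lie on the boundary of $\mathcal X$, so boundary points of the design are covered. Write $\mathcal P_k$ for the polynomials of degree at most $k$, where $k\ge1$, and $\|\cdot\|$ for the supremum norm on $\mathcal X$.

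Let $K$ be a bounded probability density vanishing outside $\mathcal X$, and let $\Omega$ be the distribution function of a density on $[-1,1]$. For a bandwidth $h\le1$, put

$$T_i=X_i/h,\qquad \sigma=(nh^d)^{-1/2}.$$

Take any vertical bandwidth $0<h_2\le\sigma$. When $d=1$ and $h=n^{-1/5}$, this allows the choice $h_2=h^2$ on which Yu and Jones based their rule. From the first half of the sample, compute

$$\hat Q_u=\operatorname*{argmin}_{P\in\mathcal P_k}\sum_{i=1}^n\rho_u\{Y_i-P(T_i)\}K(T_i),$$

$$\tilde F_y=\operatorname*{argmin}_{P\in\mathcal P_k}\sum_{i=1}^n\Big\{\Omega\Big(\frac{y-Y_i}{h_2}\Big)-P(T_i)\Big\}^2K(T_i),$$

where $\rho_u(z)=z\{u-I(z<0)\}$ is the check function and ties are resolved measurably.

The check function estimator is $\hat q_u=\hat Q_u(0)$. Given a band half-width $\tau>0$, the double-kernel estimator $\tilde q_p$ is the smallest root of $\tilde F_y(0)=p$ in $[\hat q_{p-\tau/8},\hat q_{p+\tau/8}]$. This bracket serves only to exclude distant roots. If it contains no root, set $\tilde q_p=\hat q_p$.

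The choice between them uses the entire fitted polynomials. Let $\Gamma=\{p+j\sigma: j\in\mathbb Z,\ |j\sigma|\le\tau/2\}$, and proceed as follows.

a. For $t\in\mathcal X$, find the level at which the two fits disagree most. That is, let $a(t)$ be the smallest $u\in\Gamma$ maximizing $|\tilde F_{\hat Q_u(t)}(t)-u|$. Put $y(t)=\hat Q_{a(t)}(t)$ and $b(t)=\tilde F_{y(t)}(t)$.

b. For each $i>n$ with $T_i\in\mathcal X$, let $Z_i=I\{Y_i\le y(T_i)\}$. The check function fit predicts $Z_i$ by $a(T_i)$, and the double-kernel fit predicts it by $b(T_i)$.

c. Choose $\hat q_p$ if $\sum\{Z_i-a(T_i)\}^2\le\sum\{Z_i-b(T_i)\}^2$, and choose $\tilde q_p$ otherwise.

The comparison involves no threshold and no density estimate. We write $\check q_p$ for the chosen value truncated to $[-M,M]$, where $M$ bounds $|\theta|$. Truncation is needed only to control rare, very large errors.

### 2.2 Mean Squared Error

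Fix $0<\gamma<\min(p,1-p)$. Fix also $M\ge5$, large enough that the uniform density on $\mathcal X$ satisfies the first of the following conditions.

1. The density $g$ of $X$ satisfies $M^{-1}\le g\le M$ on $\mathcal X$.
2. For $x\in\mathcal X$, the density $f(\cdot|x)$ exists and lies between $M^{-1}$ and $M$ on $[q_{p-\gamma}(x),q_{p+\gamma}(x)]$.
3. $|\theta|\le M$, and $|q_u(x)-q_u(0)|\le M|x|$ for $x\in\mathcal X$ and $|u-p|\le\gamma$.

Neither density need be continuous. The positive constants $c$ and $C$ may change from line to line. They depend only on $p,\gamma,M,k,K$, and $\mathcal X$, and on the parameters $s,L,\beta$ where these appear.

Write $q_u^h(t)=q_u(ht)$ and $F_y^h(t)=F(y|ht)$. For $0\le\tau\le\gamma/2$, let $V_\tau=[q_{p-\tau}(0),q_{p+\tau}(0)]$. The approximation errors of the two methods are

$$B_Q(h,\tau)=\sup_{|u-p|\le\tau}\ \inf_{P\in\mathcal P_k}\|q_u^h-P\|,\qquad B_F(h,\tau)=\sup_{y\in V_\tau}\ \inf_{P\in\mathcal P_k}\|F_y^h-P\|.$$

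**Theorem 1.** Under Conditions 1–3, if $0<\tau\le\gamma/2$ and $h\le c\tau$, then for all $n$ and all $\lambda\ge1$,

$$\Pr\big[\,|\check q_p-\theta|>C\{\min(B_Q,B_F)+\lambda\sigma\}\big]\le2e^{-\lambda^2}.\tag{1}$$

Consequently, the mean squared error satisfies

$$\operatorname{MSE}(\check q_p)\le C\Big\{\min(B_Q,B_F)^2+\frac1{nh^d}\Big\}.\tag{2}$$

In the local linear case with $d=1$, this gives

$$\operatorname{MSE}(\check q_p)\le C\Big\{h^4\min\big(\sup|q_u''|,\ \sup|F^{20}|\big)^2+\frac1{nh}\Big\},$$

with suprema over the window and the band. Only one of the two second derivatives need exist.

The proof has two parts. If the fits differ appreciably on average over the window, then step c picks the right one. This is the principle of the Scheffé test (Devroye and Lugosi 2001). The main work is to show that fits that agree on average also agree at the origin, to the same order. Equivalence of norms on $\mathcal P_k$ does not give this, because $\tilde F_{\hat Q_u(t)}(t)$ is not a polynomial in $t$, and its dependence on the subscript is controlled only in the Lipschitz sense. Lemma 3 shows that approximate agreement itself forces the missing regularity. The simplest instance of this rigidity is the classical fact that a surface ruled by two distinct families of lines is a plane or a quadric.

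For $L>0$ and $1\le s\le k+1$, let $\mathcal Q(s,\tau)$ be the class of distributions that satisfy Conditions 1–3 and $B_Q(h,\tau)\le Lh^s$ for all $h\le1$. Define $\mathcal F(s,\tau)$ in the same way using $B_F$. These are pointwise versions of the usual Hölder assumptions. Let $\mathcal R_n(\cdot)$ denote the minimax MSE for $\theta$ over a class. Statements about rates refer to all sufficiently large $n$.

**Theorem 2.** Fix $0<\tau\le\gamma/2$.

(a) We have
$$\mathcal R_n\{\mathcal Q(s,\tau)\cup\mathcal F(s,\tau)\}\asymp n^{-2s/(2s+d)},$$
and $\check q_p$ with $h=n^{-1/(2s+d)}$ attains this rate.

(b) For every nonrandom $h\le c\tau$,
$$\sup_{\mathcal F(s,\tau)}\operatorname{MSE}(\hat q_p)\ge cn^{-2/(2+d)},\qquad \sup_{\mathcal Q(s,\tau)}\operatorname{MSE}(\tilde q_p)\ge cn^{-2/(2+d)},$$
with or without truncation. Suppose that $F$ is also required to have Hölder norm of order $\beta\ge1$ at most $M$, jointly in $(x,y)$, on $\{x\in\mathcal X,\ |F-p|\le\gamma\}$. Then both suprema are at least $cn^{-2\beta/(2\beta+d)}$.

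For $d=1$ and $s=2$, selection therefore improves the worst-case rate from $n^{-2/3}$ to $n^{-4/5}$. The last assertion shows that the gain does not depend on discontinuous densities. It persists under any joint smoothness of order $\beta<s$.

### 2.3 Bandwidth Selection

Because (1) has Gaussian tails, the method of Lepski (1990) applies directly. Fix $\tau$, take $c$ and $C$ from Theorem 1, and put $\lambda^2=2\log n$. Consider the bandwidths $h=2^{-j}c\tau$, $j\ge0$, with $nh^d\ge1$, and write $\sigma_h$ and $\check q_p(h)$ to show dependence on $h$. Let $\hat h$ be the largest of these bandwidths for which

$$|\check q_p(h)-\check q_p(h')|\le4C\lambda\sigma_{h'}\quad\text{for all smaller } h' \text{ in the grid}.$$

**Corollary 1.** For every $L>0$ and $1\le s\le k+1$, the MSE of $\check q_p(\hat h)$ is $O\{(\log n/n)^{2s/(2s+d)}\}$, uniformly over $\mathcal Q(s,\tau)\cup\mathcal F(s,\tau)$.

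Thus, at the cost of the logarithm customary in pointwise adaptation, neither the kind of smoothness nor its order need be known.

## 3. THE ROLE OF NEIGHBORING QUANTILES

### 3.1 A Single Smooth Curve

The check function estimator needs only the one curve $q_p$ to be smooth, which is the class $\mathcal Q(s,0)$. One might hope that Theorem 2(a) survives with this weaker assumption. It does not.

**Theorem 3.** Let $d=1$. Both $\mathcal R_n\{\mathcal Q(s,0)\}$ and $\mathcal R_n\{\mathcal F(s,\gamma/2)\}$ are $O(n^{-2s/(2s+1)})$, but

$$\mathcal R_n\{\mathcal Q(s,0)\cup\mathcal F(s,\gamma/2)\}\asymp n^{-2/3}.$$

The rate $n^{-2/3}$ is available from Conditions 1–3 alone. Knowing that one of these two assumptions holds, without knowing which, therefore brings no improvement in rate, however large $s$ may be.

### 3.2 Narrow Bands

We now impose each assumption on a band of half-width $\tau_n\in[0,\gamma/2]$ that may shrink with $n$. Write $\mathcal R_n^*=\mathcal R_n\{\mathcal Q(s,\tau_n)\cup\mathcal F(s,\tau_n)\}$.

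**Theorem 4.** Let $s>1$.

(a) For every $d$, $\mathcal R_n^*=O(n^{-2s/(2s+d)})$ if and only if $\liminf\tau_nn^{1/(2s+d)}>0$.

(b) For $d=1$,

$$\mathcal R_n^*\asymp\begin{cases}n^{-2/3},&\tau_n\le n^{-1/3},\\ (n\tau_n)^{-1},&n^{-1/3}\le\tau_n\le n^{-1/(2s+1)},\\ n^{-2s/(2s+1)},&\tau_n\ge n^{-1/(2s+1)}.\end{cases}$$

The critical width is the optimal horizontal bandwidth. The reason is geometric. A sloping band of smooth quantile curves overlaps a horizontal band of smooth sections of $F$ only over a covariate range of length proportional to $\tau_n$. Outside that range, a distribution can satisfy both assumptions even when they extrapolate to different values of $\theta$.

### 3.3 Conclusion

Under Conditions 1–3, one need not decide in advance between the check function and double-kernel methods. If either smoothness assumption holds across a band of levels at least of the order of the bandwidth, then the data can make the choice with no loss in rate.

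These are results about rates. The constant in Theorem 1 is not explicit and may be large, and we have not studied the rule numerically. The choice is made separately at each point and level, so we make no claim that the resulting curves are continuous or noncrossing.

## APPENDIX: PROOF OF THEOREMS

Write $N=nh^d$ and $\kappa=h+\lambda\sigma$, and let $\|\cdot\|_1$ be the $L^1$ norm on $\mathcal X$. By Conditions 2 and 3, if $h\le c$, then a fixed neighborhood of $V_{\gamma/2}$ lies in $[q_{p-\gamma}(x),q_{p+\gamma}(x)]$ for all $x\in h\mathcal X$. We use the density bounds there without further comment.

The first lemma is of a standard kind. We prove it because we need it without continuity of $f$.

**Lemma 1.** Let $\lambda\ge1$ and $\kappa\le c$. With probability at least $1-e^{-\lambda^2}$, the map $y\mapsto\tilde F_y$ is continuous and, for all $|u-p|\le\gamma/2$, $y,y'\in V_{\gamma/2}$, and $P\in\mathcal P_k$,

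$$\|\hat Q_u-P\|\le C(\|q_u^h-P\|_1+\lambda\sigma)\quad\text{provided that }\|q_u^h-P\|\le Mh,\tag{A.1}$$

$$\|\tilde F_y-P\|\le C(\|F_y^h-P\|_1+\lambda\sigma),\tag{A.2}$$

$$\|\tilde F_y-\tilde F_{y'}\|\le C(|y-y'|+\lambda\sigma).\tag{A.3}$$

*Proof.* Let $E_n$ be the supremum of the deviation of

$$N^{-1}\sum_{i=1}^nK(T_i)R(T_i)I\{Y_i\le Q(T_i)\}$$

from its mean, over $R\in\mathcal P_{2k}$ with $\|R\|\le1$ and $Q\in\mathcal P_k\cup\{+\infty\}$. The summands form a symmetric, pointwise measurable class with polynomial uniform covering numbers and envelope $K$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives $E(NE_n)\le C\{nEK^2(T_1)\}^{1/2}\le CN^{1/2}$. The summands are bounded and have total variance at most $CN$. Talagrand's inequality (Bousquet 2002) then gives $NE_n\le2E(NE_n)+C(\lambda N^{1/2}+\lambda^2)$ with probability at least $1-e^{-\lambda^2}$. On this event, $E_n\le C\lambda\sigma$.

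Let $d\mu=K(t)g(ht)\,dt$. Equivalence of norms gives $\int R^2d\mu\ge c\|R\|^2$ on $\mathcal P_k$.

For (A.1), take $R\in\mathcal P_k$ with $\|R\|=1$. The check function criterion at $P+rR$, divided by $N$, is convex in $r$, with subgradient

$$N^{-1}\sum K(T_i)R(T_i)\big[I\{Y_i\le(P+rR)(T_i)\}-u\big].$$

For $0\le r\le c$, this is at least

$$M^{-1}r\int R^2d\mu-M\int|P-q_u^h|\,d\mu-2E_n.$$

It is therefore positive, for every such $R$, when $r$ equals the right side of (A.1). This $r$ is at most $C\kappa$ and so is admissible. Convexity gives (A.1).

Next let $\Pi$ be the $L^2(\mu)$ projection onto $\mathcal P_k$, so that $\|\Pi\phi\|\le C\|\phi\|_1$. The empirical Gram matrix is positive definite, which gives continuity in $y$. The variable $\Omega\{(y-Y_i)/h_2\}$ is a mixture of indicators $I(Y_i\le y')$ with $|y'-y|\le h_2$. With $R=\tilde F_y-\Pi F_y^h$, the normal equations therefore give

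$$(c-E_n)\|R\|^2\le N^{-1}\sum K(T_i)R(T_i)\Big\{\Omega\Big(\frac{y-Y_i}{h_2}\Big)-\Pi F_y^h(T_i)\Big\}\le C(E_n+h_2)\|R\|.$$

Hence $\|\tilde F_y-\Pi F_y^h\|\le C\lambda\sigma$, and (A.2) and (A.3) follow. ∎

We use two inequalities of Remez type. The classical one implies that a univariate polynomial $R$ of degree at most $k$ satisfies

$$\sup_{[0,1]}|R|\le(4/|S|)^k\sup_S|R|\tag{A.4}$$

for any $S\subset[0,1]$ of Lebesgue measure $|S|>0$ (see Erdélyi 1993). The second concerns $\nu$-valent functions, which take each value at no more than $\nu$ points. Inequalities of this kind, and their use for algebraic functions, are due to Roytwarf and Yomdin (1997) and Yomdin (2011). We include a short proof of the version needed.

**Lemma 2.** If $\Phi$ is holomorphic in the unit disk and is constant or $\nu$-valent, then $|\Phi(0)|\le C_\nu\sup_S|\Phi|$ for every $S\subset[0,1/2]$ with $|S|\ge1/4$.

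*Proof.* Cartwright's theorem (Hayman 1994, chap. 2) states that a $\nu$-valent $\Phi=\sum\alpha_jz^j$ satisfies

$$|\Phi(z)|\le A_\nu\max_{0\le j\le\nu}|\alpha_j|\,(1-|z|)^{-2\nu}.$$

If the lemma failed, there would be $\nu$-valent functions $\Phi_m$, normalized by $\max_{j\le\nu}|\alpha_j|=1$, and admissible sets $S_m$ with $\sup_{S_m}|\Phi_m|\to0$. A subsequence converges locally uniformly to some $\Phi\not\equiv0$. For each $\delta>0$, the set $\{t\in[0,1/2]:|\Phi(t)|\le\delta\}$ has measure at least $1/4$. Thus $\Phi$ vanishes on a set of positive measure, a contradiction. ∎

The next lemma is the central step. It assumes no regularity of $Q_u$ in $u$, of $P_y$ in $y$, or of $G_t$ in $t$, and the set $S$ need not contain 0.

**Lemma 3.** There are $\eta\in(0,1/2)$ and $C$, depending only on $k$ and $M$, with the following property. Let $U$ and $V$ be intervals, and let $S\subset[0,1]$ have $|S|\ge1-\eta$. For $t\in S$, let $G_t:V\to\mathbb R$ satisfy

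$$M^{-1}|y-y'|\le|G_t(y)-G_t(y')|\le M|y-y'|.$$

Let $Q_u$ $(u\in U)$ and $P_y$ $(y\in V)$ be real univariate polynomials of degree at most $k$, with $Q_u([0,1])\subset V$. Fix $u_*\in U$ and $\epsilon>0$, put $y_*=Q_{u_*}(0)$, and suppose that for every $t\in S$:

(i) $|G_t(Q_u(t))-u|\le\epsilon$ for all $u\in U$;

(ii) $|G_t(y)-P_y(t)|\le\epsilon$ for all $y\in Q_{u_*}([0,1])$;

(iii) $G_t(y_*)\in U$.

Then $|P_{y_*}(0)-u_*|\le C\epsilon$.

*Proof.* We interpolate at the intersections of two families of curves, a device also used in Journé's (1988) regularity lemma. Here $\|\cdot\|$ is the supremum norm on $[0,1]$.

Translate so that $u_*=y_*=0$, and write $Q=Q_0$ and $P=P_0$. Then $Q(0)=0$, and (i) and (ii) give

$$M^{-1}|Q(t)|-2\epsilon\le|P(t)|\le M|Q(t)|+2\epsilon,\qquad t\in S.\tag{A.5}$$

By (A.4), $\|P\|\le C(\|Q\|+\epsilon)$. This settles the case $\|Q\|\le\epsilon/\eta$. Otherwise, divide both the $y$ and the $u$ scales by $\|Q\|$, which leaves $M$ unchanged. We may thus assume that

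$$\|Q\|=1,\qquad\|P\|\le C,\qquad\epsilon\le\eta.$$

The constants below do not depend on $\eta$, which is taken sufficiently small.

*Step 1: Transversal curves.* Every point of $[0,1]$ is within $2\eta$ of $S$, and $P$ and $Q$ have bounded derivatives. So (A.5) holds on all of $[0,1]$ with $C\eta$ in place of $2\epsilon$. Hence $|P(0)|\le C\eta$ and $\|P\|\ge M^{-1}-C\eta$, which gives $\|P'\|\ge1/(2M)$. Since $\|P''\|\le C$, there is an interval $J\subset[0,1]$ of fixed length $3c_1$ on which $|P'|\ge1/(4M)$.

Choose $t_0,\dots,t_k\in S$ in the middle third of $J$, at mutual distances at least $3c_2$, where $c_2\le c_1$ is fixed. Put $u_j=G_{t_j}(0)$, which lies in $U$ by (iii), and put $R_j=Q_{u_j}$. By (i),

$$|R_j(t_j)|\le M\epsilon.$$

For $t\in S$, (i) and (ii) show that $G_t(R_j(t))-G_t(0)$ is within $3\epsilon$ of $P(t_j)-P(t)$. It follows that $|R_j|\le C$ on $S$, so $\|R_j\|\le C$ by (A.4). It also follows that

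$$M|R_j(t)|\ge|P(t)-P(t_j)|-3\epsilon,\qquad t\in S.$$

Take $t\in S$ with $\eta^{1/2}\le t-t_j\le2\eta^{1/2}$. Then $t\in J$, and

$$\frac{|R_j(t)-R_j(t_j)|}{t-t_j}\ge\frac1{4M^2}-C\eta^{1/2}.$$

Because $\|R_j''\|\le C$, we conclude that $|R_j'(t_j)|\ge1/(8M^2)$.

*Step 2: Interpolation.* The $R_j$ have bounded coefficients. By the inverse function theorem, there is a fixed complex disk about 0 carrying holomorphic functions $\xi_j$, real on the real axis, such that

$$R_j(\xi_j(y))=y+R_j(t_j),\qquad\xi_j(0)=t_j,\qquad|\xi_j-t_j|\le c_2.$$

For a fixed $r\in(0,1]$, $Q$ maps $\{|z|<2r\}$ into this disk. Put $\phi_j=\xi_j\circ Q$ and

$$\Phi(z)=\sum_{j=0}^ku_j\prod_{i\ne j}\frac{z-\phi_i(z)}{\phi_j(z)-\phi_i(z)},\qquad|z|<2r.$$

The denominators have modulus at least $c_2$, so $\Phi$ is holomorphic. Also, $\phi_j([0,r])\subset J$.

Call $t\in[0,r]$ regular if $\phi_j(t)\in S$ for all $j$. For such $t$, (i) and (ii), applied at the point $\phi_j(t)$, give

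$$|P_{Q(t)}(\phi_j(t))-u_j|\le2\epsilon+M|R_j(t_j)|\le C\epsilon.$$

Lagrange's formula for the polynomial $P_{Q(t)}$, with nodes $\phi_j(t)$, now yields

$$|P_{Q(t)}(t)-\Phi(t)|\le C\epsilon.$$

The point 0 is regular, so

$$|P(0)-\Phi(0)|\le C\epsilon.\tag{A.6}$$

For $t\in S$ we have $|P_{Q(t)}(t)|\le2\epsilon$ by (i) and (ii). Thus $|\Phi|\le C\epsilon$ at every regular point of $S$.

If $t\in[0,r]$ is not regular, then $Q(t)$ lies in $\bigcup_j\{R_j([0,1]\setminus S)-R_j(t_j)\}$, a set of measure at most $C\eta$. As $Q$ is at most $k$-to-one, the nonregular points with $|Q'|>\eta^{1/2}$ have measure at most $C\eta^{1/2}$. As $\|Q'\|\ge1$, (A.4) shows that $\{|Q'|\le\eta^{1/2}\}$ has measure at most $4\eta^{1/(2k)}$. For small $\eta$, therefore,

$$|\Phi|\le C\epsilon\quad\text{on a subset of }[0,r]\text{ of measure at least }r/2.\tag{A.7}$$

*Step 3: Valency.* Suppose that $\Phi$ is not constant, and fix $w\in\mathbb C$. Consider the following $k+2$ equations in $(z,x_0,\dots,x_k)\in\mathbb C^{k+2}$:

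$$R_j(x_j)=Q(z)+R_j(t_j),\qquad j=0,\dots,k,$$

$$\prod_{i<j}(x_j-x_i)\cdot\Big\{\sum_ju_j\prod_{i\ne j}\frac{z-x_i}{x_j-x_i}-w\Big\}=0.$$

The first $k+1$ have degree at most $k$. After cancellation, the last is a polynomial equation of degree at most $k(k+1)/2$.

Each root $z$ of $\Phi=w$ gives a solution $(z,\phi_0(z),\dots,\phi_k(z))$. Since $R_j'(\phi_j(z))\ne0$, the first $k+1$ equations force $x_j=\phi_j(z)$ near this solution. Since the zeros of $\Phi-w$ are isolated, the solution is isolated. By Bézout's theorem, the number of isolated solutions is at most the product of the degrees. Hence $\Phi$ is $\nu$-valent with $\nu=k^{k+2}(k+1)/2$.

Lemma 2, applied to $\Phi(2rz)$, and (A.7) give $|\Phi(0)|\le C\epsilon$. With (A.6), this proves the lemma. ∎

**Proof of Theorem 1.** Inequality (2) follows by integrating (1). If $\lambda\sigma$ exceeds a fixed constant, then (1) holds because of the truncation. Otherwise we condition on a first half-sample in the event of Lemma 1. We ignore the truncation, which cannot increase the error. Put $V=V_\tau$ and

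$$\epsilon=\min(B_Q,B_F)+\lambda\sigma.$$

*Step 1: Crude bounds.* Conditions 2 and 3, and Lemma 1 with $P$ constant, give

$$\|\hat Q_u-q_u(0)\|+\|F_y^h-F(y|0)\|+\|\tilde F_y-F(y|0)\|\le C\kappa\tag{A.8}$$

for $|u-p|\le\tau$ and $y\in V$. In particular, both $\hat q_p$ and $\tilde q_p$ are within $C(\tau+\kappa)$ of $\theta$.

Write the hypothesis on $h$ as $h\le c_0\tau$. If $\lambda\sigma>c_0\tau$, then $\tau+\kappa\le C\lambda\sigma$, and we are done. So assume that $\kappa\le2c_0\tau$.

Let $U=[p-\tau/2,p+\tau/2]$, and let $[u]$ be a point of $\Gamma$ nearest to $u\in U$, so that $|[u]-u|\le\sigma$. Put $D(t)=|a(t)-b(t)|$. For small $c_0$, (A.8) has the following consequences.

- The function $\tilde F_y(0)-p$ changes sign on the bracket, which lies in $V$. Hence $\tilde F_{\tilde q_p}(0)=p$ and $|F(\tilde q_p|0)-p|\le\tau/4$.
- We have $\hat Q_{[u]}(\mathcal X)\subset V$ for $u\in U$, and $D\le1$.
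- If $|u-p|\le\tau/4$, $y\in\hat Q_{[u]}(\mathcal X)$, and $t\in\mathcal X$, then $F_y^h(t)\in U$.

By the definition of $D$,

$$|\tilde F_{\hat Q_{[u]}(t)}(t)-u|\le D(t)+\sigma,\qquad u\in U.\tag{A.9}$$

*Step 2: One fit is accurate.* Let $\pi(t)=F(y(t)|ht)$, the mean of $Z_i$ given $T_i=t$. Apply Lemma 1 with $P$ a best uniform approximation. If $B_Q\le B_F$ (Case Q), then

$$\|\hat Q_{[u]}-q_u^h\|\le C\epsilon,\qquad u\in U,\tag{A.10}$$

so that $|\hat q_p-\theta|\le C\epsilon$ and $\|a-\pi\|\le C\epsilon$. If $B_F<B_Q$ (Case F), then

$$\|\tilde F_y-F_y^h\|\le C\epsilon,\qquad y\in V,\tag{A.11}$$

so that $|\tilde q_p-\theta|\le C\epsilon$ and $\|b-\pi\|\le C\epsilon$.

*Step 3: The fits disagree.* Put $\Delta^2=\int_{\mathcal X}D(t)^2g(ht)\,dt$, and suppose that $\Delta\ge C_1\epsilon$ for a large constant $C_1$. In Case Q, evaluate $a$, $b$, and $D$ at $T_i$, and let

$$\Xi_i=(Z_i-b)^2-(Z_i-a)^2=D^2+2(a-b)(Z_i-a)$$

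if $T_i\in\mathcal X$, with $\Xi_i=0$ otherwise. For $i>n$ these variables are independent, and $|\Xi_i|\le CD(T_i)\le C$ when $T_i\in\mathcal X$. Their sum has variance at most $CN\Delta^2$ and mean at least $N(\Delta^2-C\epsilon\Delta)\ge N\Delta^2/2$. Bernstein's inequality gives

$$\Pr\Big(\sum_{i>n}\Xi_i\le0\Big)\le\exp(-cN\Delta^2)\le e^{-\lambda^2}.$$

In Case F, exchange $a$ and $b$. In either case, the accurate estimator is chosen with probability at least $1-e^{-\lambda^2}$.

*Step 4: The fits agree.* Suppose that $\Delta<C_1\epsilon$. We show that both estimators are then accurate. With $\eta$ from Lemma 3, convexity of $\mathcal X$ gives

$$\int_{\mathcal X}\int_{\eta/2}^1D(rt)^2\,dr\,dt\le(2/\eta)^dM\Delta^2.$$

So some $t_*\in\mathcal X$ has $\int_{\eta/2}^1D(rt_*)^2dr\le C\epsilon^2$. By Markov's inequality, the set

$$S=\{r\in[0,1]:D(rt_*)\le C_2\epsilon\}$$

has measure at least $1-\eta$ for a suitable constant $C_2$. We apply Lemma 3, with $C\epsilon$ in place of $\epsilon$, to

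$$G_r(y)=F_y^h(rt_*),\qquad Q_u(r)=\hat Q_{[u]}(rt_*),\qquad P_y(r)=\tilde F_y(rt_*).$$

By Step 1, hypothesis (iii) holds whenever $|u_*-p|\le\tau/4$.

In Case F, take $u_*=p$, so that $y_*=\hat q_p$. Hypothesis (ii) is (A.11), and (i) follows from (A.11) and (A.9). The lemma gives $|\tilde F_{\hat q_p}(0)-p|\le C\epsilon$. By (A.11), $|F(\hat q_p|0)-p|\le C\epsilon$, and hence $|\hat q_p-\theta|\le C\epsilon$.

In Case Q, take $u_*=F(\tilde q_p|0)$. Hypothesis (i) follows from (A.10). To check (ii), let $r\in S$ and $y\in Q_{u_*}([0,1])$, and put $u=G_r(y)$. Then $u\in U$ by Step 1, and $y=q_u^h(rt_*)$. So $|y-Q_u(r)|\le C\epsilon$ by (A.10). Now (A.3) and (A.9) give

$$|P_y(r)-u|\le|P_y(r)-P_{Q_u(r)}(r)|+D(rt_*)+\sigma\le C\epsilon,$$

which is (ii). The lemma gives $|\tilde F_{y_*}(0)-u_*|\le C\epsilon$. Also, $\tilde q_p=q_{u_*}(0)$, so $|y_*-\tilde q_p|\le C\epsilon$ by (A.10), and $|\tilde F_{y_*}(0)-p|\le C\epsilon$ by (A.3). Therefore $|u_*-p|\le C\epsilon$, and hence $|\tilde q_p-\theta|\le C\epsilon$.

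Adding the exceptional probabilities in Lemma 1 and Step 3 proves (1). ∎

**Proof of Corollary 1.** With probability $1-O(n^{-2}\log n)$, the error bound in (1) holds at every bandwidth in the grid. Let $h^*$ be the largest one with $Lh^s\le\lambda\sigma_h$, so that $h^*\asymp(\log n/n)^{1/(2s+d)}$. On this event the error is at most $2C\lambda\sigma_h$ for all $h\le h^*$. Hence $\hat h\ge h^*$ and $|\check q_p(\hat h)-\theta|\le6C\lambda\sigma_{h^*}$. Off the event, the error is at most $2M$. ∎

**Distributions for the lower bounds.** Let $X$ be uniform on $\mathcal X$, let $x_1$ be the first coordinate of $x$, and put $v=\gamma/4$. Consider

$$F(y|x)=\min\{1,\max(0,p+y-vx_1)\}+\delta A(x,y),\tag{A.12}$$

where $A$ is smooth, vanishes for $|y|\ge\gamma/2$, and has $\delta|\nabla A|\le1/2$. The first term is linear on $\mathcal X\times[-\gamma/2,\gamma/2]$. The conditional densities lie in $[1/2,3/2]$ on a support that does not depend on $A$, and Conditions 1–3 hold. Also, $V_{\gamma/2}\subset[-\gamma/2,\gamma/2]$.

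The chi-squared divergence between the distributions given by $A$ and $A'$ is at most

$$C\delta^2\iint\{\partial_y(A-A')\}^2\,dy\,dx.\tag{A.13}$$

If this is at most $1/n$, then every estimator has MSE at least $c(\theta-\theta')^2$ under one of the two, by Le Cam's two-point bound (Tsybakov 2009, thm. 2.2).

Let $\psi$ be smooth and even, with $0\le\psi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put $\chi(y)=\psi(4y/\gamma)$, and note that $\chi(vx_1)=1$ on $\mathcal X$. For $w\le\gamma/8$ and $\delta\le cw$, define

$$A_1=\psi(y/w),\qquad A_2=\psi\{(y-vx_1)/w\}.$$

Under $A_1$, the sections $F(y|\cdot)$ with $y\in V_{\gamma/2}$ are linear, so the distribution is in $\mathcal F(s,\gamma/2)$. Under $A_2$, the quantile curves are linear, so it is in $\mathcal Q(s,\gamma/2)$. Both have $\theta=-\delta$. The choice $A=0$ lies in both classes and has $\theta=0$.

**Proof of Theorem 2.** (a) The upper bound is (2). For the lower bound, compare $A=0$ with $A=\psi(|x|/\omega)\chi(y)$, where $\omega=n^{-1/(2s+d)}$ and $\delta=c\omega^s$. For the latter, $B_F(h,\tau)$ is 0 if $h\le\omega$ and is at most $\delta\le Lh^s$ otherwise. It has $\theta=-\delta$, and (A.13) is at most $C\delta^2\omega^d\le1/n$.

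(b) We prove the statement for general $\beta$, since $\beta=1$ implies the first assertion. For $\delta\le cw^\beta$, the distributions given by $A_1$ and $A_2$ satisfy the joint Hölder condition.

Both estimators use only the observations with $X_i\in h\mathcal X$. Take $w=\gamma/8$ and $\delta=c\min(1,\sigma)$. For these observations, the divergence between $A=0$ and either $A_j$ is at most $C\delta^2h^d\le1/n$. So both suprema are at least $c\min(1,\sigma^2)$.

Next take $w=\alpha h$ and $\delta=cw^\beta$, where $\alpha$ is a small constant, and suppose that $\sigma\le\alpha\delta$. Work on the event of Lemma 1 with $\lambda=1$.

Under $A_1$, the difference $q_p^h(t)-vht_1$ is bounded by $\delta$ and vanishes for $|vht_1|\ge2w$. Its $L^1$ norm is therefore at most $C\alpha\delta$, and (A.1) gives $|\hat q_p|\le C\alpha\delta$.

Under $A_2$, the difference $F_y^h(t)-(p+y-vht_1)$ has $L^1$ norm at most $C\alpha\delta$ for every $y\in V_\tau$. By Step 1 of the proof of Theorem 1, $\tilde q_p$ is a root in $V_\tau$. So (A.2) gives $|\tilde q_p|\le C\alpha\delta$.

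In both cases $\theta=-\delta$. For small $\alpha$, the error is thus at least $\delta/2$ with probability at least $1-e^{-1}$. If instead $\sigma>\alpha\delta$, the first bound is already at least $ch^{2\beta}$. Both suprema are therefore at least

$$c\min\{1,\max(h^{2\beta},\sigma^2)\}\ge cn^{-2\beta/(2\beta+d)}.\qquad∎$$

**Proof of Theorem 3.** On $\mathcal Q(s,0)$, (A.1) gives $|\hat q_p-\theta|\le C(h^s+\lambda\sigma)$ with probability at least $1-e^{-\lambda^2}$ when $\kappa\le c$. Truncating, integrating, and taking $h=n^{-1/(2s+1)}$ gives the first bound. The bound on $\mathcal F(s,\gamma/2)$ follows from Theorem 2(a).

Condition 3 implies that $B_Q(h,\gamma/2)\le Mh$. So (2), with $h=n^{-1/3}$, gives an MSE of order $n^{-2/3}$ under Conditions 1–3 alone.

For the lower bound, compare $A_1$ with $A'=A_1-\psi(vx/w)\chi(y)$. The function $A'$ vanishes on the line $y=vx$. Its distribution therefore has $q_p(x)=vx$, lies in $\mathcal Q(s,0)$, and has $\theta=0$. With $w=n^{-1/3}$ and $\delta=cw$, (A.13) is at most $C\delta^2w\le1/n$. ∎

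**Proof of Theorem 4.** For $\tau_n>0$, (2) with $h=c\min(\tau_n,n^{-1/(2s+d)})$ gives

$$\mathcal R_n^*\le C\max\{(n\tau_n^d)^{-1},\ n^{-2s/(2s+d)}\}.$$

For $d=1$ we also have $\mathcal R_n^*\le Cn^{-2/3}$, as in the preceding proof. These are all the upper bounds required. The pair used for Theorem 2(a) gives $\mathcal R_n^*\ge cn^{-2s/(2s+d)}$ for every $\tau_n$.

Now suppose that $\tau_n\le n^{-1/(2s+d)}$. Put

$$H=\max(\tau_n,\ n^{-s/(3s+d-1)}),\qquad w=2H,\qquad\omega=(nH)^{-1/(2s+d-1)},\qquad\delta=c\omega^s.$$

Then $\omega\le1$ and $\omega^s\le H$. With $\zeta(x)=\psi(|x|/\omega)$, define

$$A_Q=\zeta(x)\Big\{1-\psi\Big(\frac{vx_1}{3w}\Big)\Big\}\psi\Big(\frac yw\Big),\qquad A_F=A_Q+\zeta(x)\,\psi\Big(\frac{vx_1}{3w}\Big)\chi(y).$$

Both are admissible in (A.12), because $\delta(w^{-1}+\omega^{-1})\le2c$.

Consider a point with $y=vx_1+u-p$, where $|u-p|\le\tau_n$. Either $|y|\ge2w$ or $|vx_1|\le3w$, and in both cases $A_Q=0$. Under $A_Q$, therefore, $q_u(x)=vx_1+u-p$ throughout the band. This distribution lies in $\mathcal Q(s,\tau_n)$ and has $\theta=0$.

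For $|y|\le w$ we have $A_F=\zeta(x)$. Under $A_F$, therefore, $\theta=-\delta$ and $V_{\tau_n}=[-\tau_n-\delta,\tau_n-\delta]\subset[-w,w]$. Thus $B_F(h,\tau_n)$ is 0 for $h\le\omega$ and is at most $\delta\le Lh^s$ otherwise. This distribution lies in $\mathcal F(s,\tau_n)$.

The divergence (A.13) is at most $C\delta^2w\omega^{d-1}\le1/n$, and so

$$\mathcal R_n^*\ge c(nH)^{-2s/(2s+d-1)}.\tag{A.14}$$

For $d=1$, this gives the remaining lower bounds in (b). For (a), note that $s>1$ implies $s/(3s+d-1)>1/(2s+d)$. If $\tau_nn^{1/(2s+d)}\to0$ along a subsequence, then $H=o(n^{-1/(2s+d)})$ along it, and (A.14) gives $n^{2s/(2s+d)}\mathcal R_n^*\to\infty$. ∎
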